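# A Sharp Threshold for the Long-Horizon Cost of Schrödinger Bridges over Cucker–Smale Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions within a noisy swarm can assist or obstruct a controller that must bring the swarm to a prescribed distribution. We study when this effect survives over a long horizon $T$. We consider mean-field inertial swarms in $\mathbb R^d$, steered between two fixed phase-space distributions with finite second moments, the target having finite entropy. Without interaction, the minimum energy is $2d\log T+O(1)$, and we show that the same holds for every Morse potential. For Cucker–Smale alignment with communication rate $K(1+|x|^2)^{-\gamma}$, the leading coefficient jumps at $\gamma=1/3$, in every dimension and for every $K>0$. For $\gamma>1/3$, the cost is $(2d+o(1))\log T$. For $0\le\gamma<1/3$, it is at most $\big(\frac{d-2\gamma}{2-4\gamma}+o(1)\big)\log T$, a saving of more than one quarter. On the line this bound is sharp, and alignment asymptotically divides the cost by exactly four. The results concern the global infimum of a nonconvex problem. We do not treat $\gamma=1/3$, and we do not prove a matching lower bound when $d\ge2$ and $0<\gamma<1/3$.

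## I. Introduction

Two mechanisms recur in models of collective motion. In the *Cucker–Smale model* [2], agents average their velocities at a rate that decays like $|x|^{-2\gamma}$ with their separation. In *Morse-potential models* [3], they attract and repel one another through a force that depends on positions only. For noiseless alignment, the decisive exponent is $\gamma=1/2$: every finite group flocks when $\gamma\le1/2$, and some groups do not when $\gamma>1/2$ [2, 4].

Noise spreads a swarm, and gathering it again requires work. The *Schrödinger bridge problem* asks for the least control energy that carries a noisy population from one distribution to another in time $T$. This energy is a relative entropy, so it also measures how unlikely the transition would be without control [5, 6].

Eldesoukey, Haider, Napolitano, Chen, and Halder [1] formulated this problem for both swarming models and derived necessary conditions for optimality. In their computations, alignment reduces the cost by about half or more, whereas the Morse interaction raises it. The problem is nonconvex, however, and the computed controls are only known to be stationary points. This leaves a basic question open: *how much energy can the best controller save by exploiting the interaction?*

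**Scope and Significance**

We address this question for long horizons, in the whole space, with fixed phase-space endpoints that have finite second moments and a target of finite entropy. At leading order, Morse forces neither help nor hurt. The same is true of alignment with $\gamma>1/3$, however strong the coupling. Alignment with $\gamma<1/3$ saves a fixed fraction of the energy, however weak the coupling. The threshold for steering therefore differs from the threshold for flocking, and the saving does not fade as $\gamma$ increases to $1/3$.

The two sides of the threshold require different ideas. Above it, we must exclude every strategy that keeps part of the swarm in dense clusters, where alignment removes the injected noise. Below it, we construct a controller under which the swarm expands and contracts self-similarly while staying near local equilibrium. Its cost can be computed even though the profile is not explicit.

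**Relation to Prior Work**

For non-interacting first-order diffusions, Clerc, Conforti, and Gentil [7] proved a sharp logarithmic bound on the cost under a curvature-dimension condition. Chiarini et al. [8] showed that the cost converges for non-interacting Langevin particles in a strongly convex potential. Backhoff et al. [9] described long first-order mean-field bridges with uniformly convex interaction. These results do not cover unconfined kinetic swarms. The recent studies of interacting kinetic bridges [1, 10] and of their non-cooperative counterpart [11] keep the horizon fixed. To our knowledge, the long-horizon cost has not previously been determined for these models.

Several of our tools are borrowed. The one-dimensional invariant (14) is the stochastic form of the known first-order reduction of the Cucker–Smale model [12]. The two-particle estimate of Section III A follows the interaction Morawetz method [13], which has kinetic versions [14]. The iteration in Appendix A is in the spirit of Khas'minskii's lemma [15]. Section III B uses a Chapman–Enskog corrector [16]. A related small-inertia limit, without control and with additional linear friction, is derived in [17].

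## II. Bridge Formulation and Main Result

### A. The Steering Problem

Write $z=(x,v)\in\mathbb R^{2d}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The phase-space law $\mu_t$, with spatial marginal $\rho_t$, obeys

$$
\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot\big(\mu_t(F_t+u_t)\big)=\frac{\sigma^2}{2}\Delta_v\mu_t. \tag{1}
$$

The force $F_t$ is either zero, the Cucker–Smale force

$$
f_t(x,v)=\int a(x-x')(v'-v)\,\mu_t(dz'),\qquad a(x)=K\langle x\rangle^{-2\gamma}, \tag{2}
$$

or the Morse force

$$
g_t=-\nabla W*\rho_t,\qquad W(x)=C_Re^{-|x|/\ell_R}-C_Ae^{-|x|/\ell_A}. \tag{3}
$$

Here $\gamma\ge0$, all other parameters are positive, and we set $\nabla W(0)=0$.

A pair $(\mu_\cdot,u_\cdot)$ is *admissible* if $\mu_\cdot$ is a weakly continuous curve of probability measures with bounded second moments, $u_\cdot$ is a Borel vector field, (1) holds in distributions, and the cost

$$
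J=\frac1{2\sigma^2}\int_0^T\!\!\int|u_t|^2\,d\mu_t\,dt \tag{4}
$$

is finite. For the three forces, let $\mathcal C^0(T)$, $\mathcal C^{\rm CS}(T)$, and $\mathcal C^{\rm M}(T)$ denote the infimum of $J$ over admissible pairs with $\mu_0=\mu_{\rm initial}$ and $\mu_T=\mu_{\rm final}$. These are the phase-space problems of [1].

### B. Main Result

**Theorem.** *Let $d\ge1$ and $\sigma>0$. Suppose that $\mu_{\rm initial}$ and $\mu_{\rm final}$ have finite second moments, and that $\mu_{\rm final}$ has a density with $\int\mu_{\rm final}\log\mu_{\rm final}<\infty$. The following hold as $T\to\infty$.*

*(i) $\mathcal C^0(T)=2d\log T+O(1)$, and $\mathcal C^{\rm M}(T)=2d\log T+O(1)$ for all Morse parameters.*

*(ii) If $\gamma>1/3$ and $K>0$, then $\mathcal C^{\rm CS}(T)/\log T\to2d$.*

*(iii) If $0\le\gamma<1/3$ and $K>0$, then*

$$
\limsup_{T\to\infty}\frac{\mathcal C^{\rm CS}(T)}{\log T}\le\kappa:=\frac{d-2\gamma}{2-4\gamma}\le\frac{3d}2-1. \tag{5}
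$$

*If, in addition, $d=1$ or $\gamma=0$, the limit exists and equals $\kappa=d/2$.*

A scaling argument suggests the location of the threshold. A free swarm of age $t$ has size $t^{3/2}$. Its alignment rate is then of order $t^{-3\gamma}$, which is integrable at infinity exactly when $\gamma>1/3$. This argument does not account for a controller that reshapes the swarm, nor does it predict $\kappa$.

### C. Stochastic Representation

The change of units $t\mapsto\sigma^{2/3}t$, $v\mapsto\sigma^{-2/3}v$ preserves $J$, multiplies the interaction strengths by constants, and shifts $\log T$ by a constant. We therefore take $\sigma=1$. Constants $C,c>0$ may depend on the model and the endpoints, but never on $T$ or on the admissible pair. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

We use three standard facts.

First, a weakly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against that solution, is the marginal flow of a solution of the associated martingale problem [18]. Every admissible pair is thus realized by a process $Z=(X,V)$ with

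$$
dX_t=V_t\,dt,\qquad dV_t=(F_t+u_t)(Z_t)\,dt+dB_t. \tag{6}
$$

Conversely, a square-integrable adapted control gives an admissible pair of no greater cost, by conditioning on $Z_t$.

Second, let $Q$ be the law of a kinetic diffusion with unit velocity noise and a locally Lipschitz drift of linear growth. Let $P$ be the law obtained by adding an adapted acceleration $w$, with the same initial distribution. Then the relative entropy satisfies

$$
H(P,Q)\le\tfrac12\,\mathbb E\int|w_t|^2dt. \tag{7}
$$

Moreover, every $P$ with that initial distribution and $H(P,Q)<\infty$ arises in this way, with equality in (7) [19].

Third, for every nonnegative measurable $\Gamma$,

$$
\mathbb E_P\Gamma\le H(P,Q)+\log\mathbb E_Qe^{\Gamma}. \tag{8}
$$

We call (6) with $F=u=0$ the *free process* and denote its Gaussian transition density by $p_s(z,z')$.

**Lemma 1.** *For each of the three forces, any law $\nu_0$ can be steered to any density $\nu_1$ in unit time, at a cost bounded in terms of upper bounds on their second moments and on $\int\nu_1\log\nu_1$.*

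*Proof.* Start the free process from $\nu_0$ and reweight its law by $\nu_1(Z_1)/p_1(Z_0,Z_1)$. The endpoints now have law $\nu_0\otimes\nu_1$. The relative entropy of the new law is

$$
\int\nu_1\log\nu_1-\iint\log p_1\,d\nu_0\,d\nu_1,
$$

which is bounded as claimed because $\log p_1$ is quadratic. By the converse to (7), the new law has an acceleration $w$ of bounded energy, and hence has bounded second moments. Take the control $w-F$. Its cost is bounded because $\|f_t(Z_t)\|\le2K\|V_t\|$ and $|g_t|\le C$. ∎

### D. Comparison with the Non-interacting Bridge

Up to an additive constant, $\log p_s(z,0)$ equals

$$
\psi_s(x,v)=-2d\log s-\frac{6|x|^2}{s^3}-\frac{6x\cdot v}{s^2}-\frac{2|v|^2}{s}.
$$

This function solves $\partial_s\psi=v\cdot\nabla_x\psi+\frac12\Delta_v\psi+\frac12|\nabla_v\psi|^2$, and

$$
\nabla_v\psi_s=-\frac{6x}{s^2}-\frac{4v}{s}. \tag{9}
$$

Let $s=T-t+s_0$. Itô's formula gives

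$$
\frac d{dt}\mathbb E\psi_s(Z_t)=\mathbb E\Big[(F_t+u_t)\cdot\nabla_v\psi_s-\tfrac12|\nabla_v\psi_s|^2\Big]. \tag{10}
$$

Now use $u\cdot\nabla_v\psi-\frac12|\nabla_v\psi|^2\le\frac12|u|^2$ and the endpoint moments. For every admissible pair with the prescribed endpoints and every $s_0\in[1,T]$,

$$
J\ge2d\log\frac T{s_0}-C-\int_0^T\mathbb E[F_t\cdot\nabla_v\psi_s]\,dt. \tag{11}
$$

For upper bounds, consider the free bridge from the origin to itself,

$$
\mu^\circ_t(z)\propto p_t(0,z)\,p_{T-t}(z,0),\qquad u_t^\circ=\nabla_v\psi_{T-t},\qquad1\le t\le T-1.
$$

Put $h=\min(t,T-t)$. Since $p_t(0,(x,v))=p_t((x,-v),0)$, the quadratic form in the exponent of $\mu_t^\circ$ is comparable to $|x|^2/h^3+|v|^2/h$. Thus $(X/h^{3/2},V/h^{1/2})$ is a centered Gaussian whose covariance is bounded above and below. In particular, $\|u_t^\circ\|\le Ch^{-1/2}$. By (10) with $s_0=0$ and $F=0$, this bridge costs $2d\log T+O(1)$.

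**Lemma 2.** *Suppose that the force generated by $\mu_t^\circ$ satisfies $\|F_t\|_{L^2(\mu_t^\circ)}\le Ch^{-1/2-\delta}$ for some $\delta>0$. Then the minimum cost is at most $2d\log T+C$.*

*Proof.* The control $u^\circ-F$ realizes $\mu^\circ$ in the interacting system. The additional cost is at most

$$
\int_1^{T-1}\big(\|u^\circ_t\|\|F_t\|+\|F_t\|^2\big)\,dt\le C.
$$

Lemma 1 supplies the first and last unit of time at bounded cost. ∎

With $F=0$ and $s_0=1$, Eq. (11) and Lemma 2 give $\mathcal C^0(T)=2d\log T+O(1)$.

## III. Long Bridges over Cucker–Smale Kinetics

Let $Z'$ be an independent copy of $Z$, and write $\hat X=X-X'$ and $\hat V=V-V'$. Exchanging the two copies gives, for any vector field $\Xi$ of at most linear growth,

$$
\mathbb E[f_t(Z)\cdot\Xi(Z)]=-\tfrac12\mathbb E\big[a(\hat X)\,\hat V\cdot(\Xi(Z)-\Xi(Z'))\big]. \tag{12}
$$

In particular, the *dissipation* $D(t)=\mathbb E[a(\hat X)|\hat V|^2]$ enters the energy balance

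$$
\frac d{dt}\mathbb E|V|^2=d-D+2\mathbb E[V\cdot u]. \tag{13}
$$

There is an additional identity when $d=1$ or $\gamma=0$. Let $\Phi(x)=\int_0^xa$ in the first case and $\Phi(x)=Kx$ in the second. Then $\frac d{dt}(\Phi*\rho_t)(X_t)=-f_t(Z_t)$, so

$$
\Pi_t:=V_t+(\Phi*\rho_t)(X_t)\quad\text{satisfies}\quad d\Pi_t=u_t\,dt+dB_t. \tag{14}
$$

### A. Decay Exponents above One Third

Let $\gamma>1/3$. Fix exponents with $1/3<\alpha<\alpha'<\min(\gamma,1/2)$, and set

$$
\bar a(x)=\langle x\rangle^{-2\alpha},\qquad\bar D(t)=\mathbb E[\bar a(\hat X)|\hat V|^2].
$$

Then $a\le K\bar a$ and $D\le K\bar D$.

Since $2\alpha<d$, Gaussian integration against $\mu_t^\circ$ gives $|f_t(x,v)|\le Ch^{-3\alpha}(|v|+h^{1/2})$. Lemma 2 applies with $\delta=3\alpha-1$ and proves the upper bound in (ii).

For the lower bound, let $\Psi$ be the radial function with $\nabla\Psi(x)=a(x)x$ and $\Psi(0)=0$. It satisfies $0\le\Psi\le K|x|^2/2$. By (9) and (12),

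$$
\mathbb E[f_t\cdot\nabla_v\psi_s]=\frac{2D}s+\frac3{s^2}\frac d{dt}\mathbb E\Psi(\hat X).
$$

Because $s^{-2}$ increases with $t$, integration by parts bounds the integral of the last term above by $3\mathbb E\Psi(\hat X_T)\le C$. Hence (11) becomes

$$
J\ge2d\log\frac T{s_0}-C-2\int_0^T\frac{D(t)}{T-t+s_0}\,dt. \tag{15}
$$

Any saving must therefore come from sustained dissipation. We show that sustained dissipation requires persistent clusters, and that persistent clusters are expensive. The second statement is the following lemma, proved in Appendix A.

**Lemma 3.** *Let $d\ge2$ and $\gamma>1/3$. For each $M\ge1$ there is a constant $C_M$ with the following property. If an admissible pair has cost at most one on a compact interval $I$, of any length, then*

$$
\int_I\mathbb E\,\bar a(\hat X_t)\,dt\le\frac2M\int_I\bar D\,dt+C_M.
$$

**Proposition 4.** *Let $d\ge1$, $\gamma>1/3$, and $\epsilon\in(0,1)$. There are numbers $\delta_T\to0$ such that every admissible pair with the prescribed endpoints and $J\le3d\log T$ satisfies*

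$$
\int_{T-\tau}^TD\,dt\le\delta_T\,\tau\qquad\text{for all }\tau\in[T^\epsilon,T].
$$

*Proof.* Put $I=[T-\tau,T]$ and $L=1+J$, and let

$$
w=\max\Big(\sqrt{\tau L},\ \sup_{t\in I}\|V_t\|\Big).
$$

Then $\|\hat X_t\|\le C\tau w$ on $I$, and $\int_I\|u_t\|\,dt\le\sqrt{2\tau L}$.

*Step 1: a two-particle estimate.* Let $\omega(x)=x\langle x\rangle^{-2\alpha}$ and $\xi_t=\omega*\rho_t$. As symmetric matrices,

$$
(1-2\alpha)\,\bar a\,\mathrm{Id}\le\nabla\omega\le\bar a\,\mathrm{Id}.
$$

Integrating the upper bound along segments shows that $\omega$, and hence $\xi_t$, is Hölder continuous of order $1-2\alpha$ with a fixed constant. Since $\omega$ is odd,

$$
\frac d{dt}\mathbb E[\omega(\hat X)\cdot\hat V]\ge(1-2\alpha)\bar D+2\mathbb E[\xi_t(X)\cdot(f_t+u_t)].
$$

By (12) and the Cauchy–Schwarz inequality,

$$
|\mathbb E[\xi_t(X)\cdot f_t]|\le C\,\mathbb E\big[\langle\hat X\rangle^{1-4\alpha}|\hat V|\big]\le C\bar D^{1/2}N^{1/2},\qquad N(t):=\mathbb E\langle\hat X_t\rangle^{2-6\alpha}.
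$$

Note that $N\le1$ because $\alpha>1/3$. Also, $\|\xi_t(X)\|\le\|\omega(\hat X)\|\le\|\hat X\|^{1-2\alpha}$. Integrating over $I$ and using Young's inequality, we obtain

$$
\int_I\bar D\,dt\le C\int_IN\,dt+C\tau^{1-2\alpha}w^{2-2\alpha}. \tag{16}
$$

*Step 2: a bound on velocities.* Integrate (13) backward from $T$, and use (16) and Young's inequality. This gives

$$
w^2\le C\tau L+C\tau^{1-2\alpha}w^{2-2\alpha}.
$$

Since $w^2\ge\tau$, the last term is at most $C\tau^{1-3\alpha}w^2$. It can be absorbed when $T$ is large, so $w^2\le C\tau L$. Consequently,

$$
\int_I\bar D\,dt\le C\int_IN\,dt+CL\tau^{2-3\alpha}. \tag{17}
$$

The last term is $o(\tau)$, uniformly for $\tau\ge T^\epsilon$. In particular, $\int_I\bar D\,dt\le C\tau$.

*Step 3: the case $d\ge2$.* Divide $I$ into at most $L$ intervals, each of cost at most one. Summing Lemma 3 over them gives

$$
\frac1\tau\int_I\mathbb E\,\bar a(\hat X_t)\,dt\le\frac CM+\frac{C_ML}{\tau}.
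$$

Letting $T\to\infty$ and then $M\to\infty$ shows that this average tends to zero, uniformly in $\tau$ and in the pair. Now $\langle x\rangle^{2-6\alpha}=\bar a(x)^{3-1/\alpha}$, with $0<3-1/\alpha<1$. By Jensen's inequality, the average of $N$ also tends to zero. Eq. (17) proves the claim.

*Step 4: the case $d=1$.* Write $\zeta_t=\Pi_t-V_t$. Since $|\Phi(x)|\le C|x|^{1-2\alpha}$, Step 2 gives $\|\zeta_t\|\le CL^{1/2}\tau^{3/2-3\alpha}$ on $I$. Subtracting (13) from the energy balance for (14) yields

$$
D=\frac d{dt}\mathbb E[2V\zeta+\zeta^2]-2\mathbb E[\zeta u].
$$

Hence $\int_ID\,dt\le CL\tau^{2-3\alpha}=o(\tau)$. ∎

To finish the proof of (ii), we may assume $J\le3d\log T$. Take $s_0=T^\epsilon$. By Proposition 4 and monotonicity in $\tau$, we have $\int_{T-\tau}^TD\,dt\le\delta_T(\tau+s_0)$ for all $\tau\in[0,T]$. Integration by parts then bounds the integral in (15) by $\delta_T(1+\log(1+T))$. Therefore

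$$
\liminf_{T\to\infty}\frac{\mathcal C^{\rm CS}(T)}{\log T}\ge2d(1-\epsilon).
$$

Letting $\epsilon\to0$ proves (ii).

### B. Decay Exponents below One Third

Let $0\le\gamma<1/3$. We first prove the lower bound for $d=1$ or $\gamma=0$. The laws of $\Pi_0$ and $\Pi_T$ are determined by the endpoints and have finite second moments. Apply Itô's formula and (14) to

$$
-\frac d2\log s-\frac{|\Pi_t|^2}{2s},\qquad s=T-t+1.
$$

Completing the square as in (11) gives $J\ge\frac d2\log T-C$.

It remains to prove (5). The construction uses a profile adapted to the homogeneous kernel $a_\infty(y)=K|y|^{-2\gamma}$. Its existence is proved in Appendix B.

**Lemma 5.** *Let $0\le\gamma<1/3$. There are $\beta>0$ and a positive, radial, $C^1$ probability density $\varrho$ such that $A_\infty=a_\infty*\varrho$ and $G_\infty=(y\,a_\infty)*\varrho$ satisfy*

$$
\nabla\log\frac{\varrho}{A_\infty}=-2\beta A_\infty G_\infty,\qquad\int|G_\infty|^2\varrho\,dy=\frac{d-2\gamma}{2\beta}. \tag{18}
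$$

*The functions $A_\infty$ and $\nabla A_\infty$ are bounded, and $\varrho+|\nabla\varrho|$ decays faster than every power.*

For $R\ge1$, define

$$
a_R(y)=R^{2\gamma}a(Ry)=K(R^{-2}+|y|^2)^{-\gamma},\qquad A_R=a_R*\varrho,\qquad G_R=(y\,a_R)*\varrho.
$$

We have $a\le a_R\le a_\infty$ and $0\le R\,\partial_Ra_R\le2\gamma a_R$. Hence, uniformly in $R$,

$$
c\langle y\rangle^{-2\gamma}\le A_R\le C,\qquad|\nabla A_R|\le C,\qquad|G_R|\le C\langle y\rangle,\qquad|R\,\partial_R\log A_R|\le C. \tag{19}
$$

As $R\to\infty$, the functions $A_R$, $\nabla A_R$, and $G_R$ converge pointwise to $A_\infty$, $\nabla A_\infty$, and $G_\infty$. By (18), $\nabla\log\varrho$ grows at most polynomially.

*Step 1: a velocity corrector.* Let $n(\eta)$ be the standard Gaussian density on $\mathbb R^d$, and let $\mathcal N=-\Delta_\eta+\eta\cdot\nabla_\eta$. The vector polynomial

$$
\mathcal P(\eta)=\tfrac12\eta\,(d+2-|\eta|^2)
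$$

satisfies $\mathcal N\mathcal P=3\mathcal P$ and $\int\eta\otimes\mathcal P\,n=0$.

Fix $\delta\in(0,1)$. We choose $k,q\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, with $\int q\,n=0$ and $\int\eta\otimes q\,n=0$, so that

$$
e_R(y,\eta):=\frac{\nabla\log A_R(y)\cdot\mathcal P(\eta)}{2A_R(y)}+\sqrt{\frac{A_R(y)}2}\;k(y)\cdot\mathcal Nq(\eta) \tag{20}
$$

has norm at most $\delta$ in $L^2(\varrho\otimes n)$ for all large $R$.

To obtain $q$, cut off $\mathcal P$ radially at a large radius. Then subtract a small multiple of $\eta$ times a fixed radial bump to restore the orthogonality. The result is odd, and $\mathcal Nq$ is arbitrarily close to $3\mathcal P$ in $L^2(n)$. Next, let $k$ approximate

$$
-\tfrac13(A_\infty/2)^{-1/2}(2A_\infty)^{-1}\nabla\log A_\infty
$$

in $L^2(\varrho)$. These choices make $e_\infty$ arbitrarily small, and $e_R\to e_\infty$ by dominated convergence.

*Step 2: the trial densities.* Let $\lambda=(2-4\gamma)\beta$. For a large constant $S_0$ and $T\ge S_0$, define the radius $R(t)$ by

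$$
S(t):=R(t)^{2-4\gamma}=S_0+\lambda\frac{t(T-t)}T.
$$

Then

$$
\dot R=\beta\Big(1-\frac{2t}T\Big)R^{4\gamma-1},\qquad\frac{|\dot R|}R\le\frac CS,\qquad\frac{|\ddot R|}R\le\frac C{S^2}. \tag{21}
$$

Put $\varepsilon=R^{3\gamma-1}$, so that $1/S=\varepsilon R^{\gamma-1}$. Because $\gamma<1/3$, the quantity $\varepsilon$ is uniformly small when $S_0$ is large. Set

$$
y=\frac xR,\qquad\rho_t=R^{-d}\varrho(y),\qquad U=\dot Ry,\qquad A=a*\rho_t=R^{-2\gamma}A_R(y).
$$

With $\eta=\sqrt{2A}\,(v-U)$, define

$$
\mu_t=\mathcal M(1+\chi),\qquad\mathcal M=\rho_t\,(2A)^{d/2}n(\eta),\qquad\chi=\varepsilon\,k(y)\cdot q(\eta). \tag{22}
$$

For large $S_0$ we have $|\chi|\le1/2$. By the constraints on $q$, the density $\mu_t$ has spatial marginal exactly $\rho_t$ and local mean velocity exactly $U$. Its alignment force is therefore

$$
f_t=-A(v-U)+\bar f,\qquad\bar f=-\dot RR^{-2\gamma}G_R(y).
$$

*Step 3: the residual.* Define $r$ by

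$$
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot(\mu f)-\tfrac12\Delta_v\mu=\mathcal M\,r.
$$

Since $\partial_t\rho+\nabla_x\cdot(\rho U)=0$, we have $\int r\,n\,d\eta=0$ for each $(t,x)$. Write $\mathcal T=\partial_t+v\cdot\nabla_x+\bar f\cdot\nabla_v$. The friction $-A(v-U)$ and the diffusion combine into the operator $A\mathcal N$, so

$$
r=(1+\chi)\,\mathcal T\log\mathcal M+A\,\mathcal N\chi+\mathcal T\chi.
$$

Differentiating $\log\mathcal M=\log\rho+\frac d2\log A-A|v-U|^2+\text{const}$ gives the exact identity

$$
\begin{aligned}
\mathcal T\log\mathcal M={}&(v-U)\cdot\Big[\nabla_x\log\frac\rho A+2A(\ddot Ry-\bar f)\Big]+\frac{\nabla_x\log A\cdot\mathcal P(\eta)}{\sqrt{2A}}\\
&+(|\eta|^2-d)\Big[\frac{\dot R}R-\frac12(\partial_t+U\cdot\nabla_x)\log A\Big].
\end{aligned}\tag{23}
$$

Below, $O(\varepsilon)$ denotes a term bounded by $\varepsilon$ times a fixed polynomial in $|y|$ and $|\eta|$. The polynomial may depend on $k$ and $q$, but not on $S_0$ or $T$.

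By (19) and (21), the second line of (23) and the term containing $\ddot R$ are $R^{\gamma-1}O(\varepsilon)$. So is $\chi\,\mathcal T\log\mathcal M$. Furthermore,

$$
\mathcal Ty=\frac{v-U}R,\qquad\mathcal T\eta=\frac\eta2\,\mathcal T\log A+\sqrt{2A}\,(\bar f-\ddot Ry)-\frac{\dot R}R\,\eta.
$$

Both are bounded by $R^{\gamma-1}$ times a polynomial, and $|\dot\varepsilon|\le C\varepsilon/S$. Thus $\mathcal T\chi=R^{\gamma-1}O(\varepsilon)$ as well. Collecting the remaining terms, we find

$$
r=R^{\gamma-1}\sqrt{2A_R}\,\big[\eta\cdot b_R+e_R+O(\varepsilon)\big], \tag{24}
$$

where

$$
b_R=\frac{\nabla\log(\varrho/A_R)}{2A_R}+\beta\Big(1-\frac{2t}T\Big)G_R.
$$

By (18) and dominated convergence,

$$
b_R\longrightarrow-2\beta\,\frac tT\,G_\infty\quad\text{in }L^2(\varrho)\text{ as }R\to\infty, \tag{25}
$$

uniformly in $t/T\in[0,1]$.

*Step 4: the control and its cost.* For each $(t,x)$, solve $\mathcal N\phi=r$ with $\int\phi\,n=0$. This is possible because $r$ has mean zero. The Gaussian Poincaré inequality gives $\int|\nabla_\eta\phi|^2n\le\int r^2n$. Set

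$$
u=\frac{\nabla_\eta\phi}{\sqrt{2A}\,(1+\chi)}.
$$

Then $\nabla_v\cdot(\mu u)=-\mathcal Mr$, so $(\mu,u)$ solves (1) exactly. By (24),

$$
\int|u_t|^2d\mu_t\le\frac{1+C\varepsilon}{S}\,\big\|\eta\cdot b_R+e_R+O(\varepsilon)\big\|^2_{L^2(\varrho\otimes n)}.
$$

Now fix $S_0$ large, depending on $\delta$, $k$, and $q$. Eqs. (18), (20), and (25) yield

$$
\frac12\int|u_t|^2d\mu_t\le\frac{\beta(d-2\gamma)(t/T)^2+C\delta}{S(t)},
$$

with $C$ independent of $\delta$.

We have $(t/T)^2/S\le1/(\lambda(T-t))$ and $S\ge1$. Hence $\int_0^T(t/T)^2S^{-1}dt\le\lambda^{-1}\log T+1$. Likewise, $\int_0^TS^{-1}dt\le2\lambda^{-1}\log T+2$. Since $\beta(d-2\gamma)/\lambda=\kappa$, the pair costs at most $(\kappa+C\delta)\log T+O(1)$.

The densities (22) at $t=0$ and $t=T$ do not depend on $T$. They are bounded and have finite second moments. Lemma 1 joins them to the prescribed endpoints, so

$$
\mathcal C^{\rm CS}(T+2)\le(\kappa+C\delta)\log T+C_\delta.
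$$

Letting $T\to\infty$ and then $\delta\to0$ proves the first inequality in (5). The second holds because $\kappa$ is nondecreasing in $\gamma$ and equals $3d/2-1$ at $\gamma=1/3$. This proves (iii).

## IV. Long Bridges over Morse-Potential Driven Kinetics

The Morse force is conservative and stores only a bounded amount of energy, which makes this case much shorter. The chain rule applies to $W(\hat X_t)$ for almost every $t$, since the derivative of $t\mapsto W(\hat X_t)$ vanishes almost everywhere on $\{t:\hat X_t=0\}$. Exchanging the two copies and using (9), we obtain

$$
\mathbb E[g_t\cdot\nabla_v\psi_s]=\frac3{s^2}\,\mathbb E[\hat X\cdot\nabla W(\hat X)]+\frac2s\,\frac d{dt}\mathbb EW(\hat X).
$$

Both $W$ and $x\cdot\nabla W$ are bounded. For $s_0=1$, integration by parts therefore bounds the time integral of this expression independently of $T$. Eq. (11) gives $\mathcal C^{\rm M}(T)\ge2d\log T-C$.

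Along the Gaussian bridge,

$$
|g_t|\le\|\nabla W\|_{L^1}\,\sup_x\rho^\circ_t(x)\le Ch^{-3/2}.
$$

Lemma 2 gives the matching upper bound. This proves (i) and completes the proof of the Theorem.

## V. Examples

The first example of [1] takes $d=1$, $K=3$, $\gamma=0.45$, and $T=1$. The costs reported there, computed on a periodic spatial domain, are $1.34$ with alignment and $2.69$ without it. Its endpoints are Gaussian mixtures, so the Theorem applies to the corresponding problem on the line. Although $\gamma=0.45$ lies in the range of unconditional flocking, the ratio of the two optimal costs tends to one as $T\to\infty$. With $\gamma=0.3$ and all other data unchanged, the ratio tends to $1/4$.

The table lists the limit of $\mathcal C^{\rm CS}(T)/\mathcal C^0(T)$. An inequality denotes a bound on the upper limit.

| | $\gamma=0$ | $\gamma=0.3$ | any $\gamma>1/3$ |
|---|---|---|---|
| $d=1$ | $1/4$ | $1/4$ | $1$ |
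| $d=2$ | $1/4$ | $\le7/16$ | $1$ |
| $d=3$ | $1/4$ | $\le1/2$ | $1$ |

In the Morse example of [1], the interaction raises the reported cost from $1.94$ to $2.96$. On the line, the difference between the optimal costs stays bounded as the horizon grows, while both costs diverge.

## VI. Conclusions

For phase-space steering in the whole space, the long-horizon value of alignment changes discontinuously at $\gamma=1/3$. Above this exponent, and for every Morse potential, canceling the interaction along a non-interacting bridge is optimal to leading order. Below it, a self-similar expansion and contraction does strictly better. On the line, that strategy is optimal to leading order among all admissible controls.

We expect the coefficient $\kappa$ to be sharp in every dimension. In the formal overdamped limit, the cost dominates the increase of $\int\rho\log\big(\rho/(a*\rho)\big)$, and this functional increases by $(d-2\gamma)\log R$ under a contraction by a factor $R$. We have not turned this observation into a kinetic lower bound for $d\ge2$ and $0<\gamma<1/3$. The critical exponent itself, and the problem in which only spatial marginals are prescribed, also remain open.

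## Appendix A: Dispersal of Clusters

We prove Lemma 3. The idea is to freeze the flow $\mu_\cdot$ and release one uncontrolled agent into it. From most states, this agent can imitate a free particle forever at bounded entropic cost. It therefore has a fixed positive probability of leaving all clusters behind.

Let $I=[t_-,t_+]$, and define

$$
\bar A_t=\bar a*\rho_t,\qquad\bar E_t(x,v)=\int\bar a(x-x')\,|v-v'|^2\,\mu_t(dz').
$$

Thus $\mathbb E\bar A_t(X_t)=\mathbb E\,\bar a(\hat X_t)$ and $\mathbb E\bar E_t(Z_t)=\bar D(t)$. Let $\mathcal G$ be the set of $(t,z)\in I\times\mathbb R^{2d}$ such that

$$
\bar E_t(z)\le M\qquad\text{and}\qquad\int_t^{t'}\bar D\le M(t'-t)\quad\text{for all }t'\in[t,t_+].
$$

This set is closed, because $\bar E$ is lower semicontinuous. Markov's inequality and the one-sided Hardy–Littlewood maximal inequality give

$$
\int_I\mathbb P\big((t,Z_t)\notin\mathcal G\big)\,dt\le\frac2M\int_I\bar D\,dt. \tag{A1}
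$$

### 1. The swarm seen from a point of $\mathcal G$

Fix a point of $\mathcal G$. After a time shift and a Galilean change of frame, we may assume that it is $t=0$, $z=0$. We claim that, for $0\le t\le t_+$,

$$
\mathbb E\big[\langle X_t/\ell\rangle^{-2\alpha}|V_t|\big]\le CMh^{3\alpha-1/2},\qquad\text{where }h=\max(t,1),\quad\ell=h^{3/2}. \tag{A2}
$$

Let $p(x)=\langle x\rangle^{2\alpha}$, $\Sigma=(p^2+|v|^2)^{1/2}$, and $\Theta=\Sigma-p$. We have $p\ge1$, $|\nabla p|\le1$, $\nabla_x\Theta=-(\Theta/\Sigma)\nabla p$, and $\nabla_v\Theta=v/\Sigma$. It follows that

$$
0\le\Theta\le\frac{|v|^2}{2p},\qquad\frac{|v|}p\le1+\Theta,\qquad|v\cdot\nabla_x\Theta|\le\Theta,\qquad\Delta_v\Theta\le d.
$$

Moreover, $\nabla_v\Theta$ is bounded by one and is globally Lipschitz in $(x,v)$.

Keep $t$, $h$, and $\ell$ fixed. For $0\le t'\le t$, set $m(t')=\mathbb E\,\Theta(X_{t'}/\ell,V_{t'}/\sqrt h)$. Since $\langle x/\ell\rangle\ge\langle x\rangle/\ell$,

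$$
m(0)\le\frac{\ell^{2\alpha}}{h}\,\bar E_0(0)\le Mh^{3\alpha-1}.
$$

By (12), the contribution of alignment to $\dot m$ is at most

$$
\frac C{\sqrt h}\,\mathbb E\Big[\bar a(\hat X)|\hat V|\Big(\min\Big(1,\frac{|\hat X|}\ell\Big)+\frac{|\hat V|}{\sqrt h}\Big)\Big]\le\frac{C(1+\bar D)}h.
$$

Here we used the Cauchy–Schwarz inequality and $\bar a(x)\min(1,|x|/\ell)^2\le\ell^{-2\alpha}\le1/h$. Itô's formula now gives

$$
\dot m\le\frac{m+C(1+\bar D)}h+\frac{\|u\|}{\sqrt h}.
$$

We have $t\le h$, $\int_0^t\bar D\le Mh$, and $\int_0^t\|u\|\le\sqrt{2h}$. Grönwall's inequality yields $m(t)\le CMh^{3\alpha-1}$. Together with $|v|/p\le1+\Theta$, this proves (A2).

### 2. The force along a free trajectory

Let $(Y_t,\dot Y_t)$ be a free process started from the same point. For $t\ge1$, the pair $(Y_t/\ell,\dot Y_t/\sqrt t)$ has a fixed nondegenerate Gaussian law. Since $4\alpha'<2\le d$, Gaussian integration gives, for every fixed $(x',v')$,

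$$
\big\|\langle Y_t-x'\rangle^{-2\alpha'}(|\dot Y_t|+|v'|)\big\|\le C\ell^{-2\alpha'}\langle x'/\ell\rangle^{-2\alpha'}(\sqrt t+|v'|).
$$

Integrate this bound against $\mu_t(dz')$. Minkowski's inequality and (A2) give

$$
\|f_t(Y_t,\dot Y_t)\|\le CM\,t^{-1/2-3(\alpha'-\alpha)}\qquad(t\ge1).
$$

For $t\le1$, the inequality $\bar a(y-x')\le C\langle y\rangle^{2\alpha}\bar a(x')$ and (A2) bound the same norm by $CM$. Gaussian integration also gives $\mathbb E\bar A_t(Y_t)\le C\min(1,t^{-3\alpha})$. Since $\alpha'>\alpha>1/3$,

$$
\mathbb E\int_0^{t_+}|f_t(Y_t,\dot Y_t)|^2dt\le CM^2,\qquad\mathbb E\int_0^{t_+}\bar A_t(Y_t)\,dt\le\frac{C_1}2, \tag{A3}
$$

where $C$ and $C_1$ do not depend on $I$ or on the pair.

### 3. Repeated chances to escape

Consider the uncontrolled diffusion with the frozen force $f_t$. Its drift is locally Lipschitz and has linear growth, so it is well posed and strong Markov. Let $Q_*$ be its law when started from the chosen point of $\mathcal G$.

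The free law is obtained from $Q_*$ by adding the acceleration $-f_t$. By (7) and (A3), its entropy relative to $Q_*$ is at most $CM^2$. By (A3) again, the event

$$
\mathcal E=\Big\{\int_0^{t_+}\bar A_t(X_t)\,dt\le C_1\Big\}
$$

has probability at least $1/2$ under the free law. In particular, $Q_*(\mathcal E)>0$. Applying (8) to $\mathbf 1_{\mathcal E}\log(1/Q_*(\mathcal E))$ gives

$$
Q_*(\mathcal E)\ge\pi_M:=\tfrac14e^{-2CM^2}. \tag{A4}
$$

This bound holds from every point of $\mathcal G$.

Return to the original frame. Let $Q$ be the law of the same uncontrolled diffusion started from $\mu_{t_-}$, and define

$$
\Gamma_t=\int_{t_-}^t\bar A_{t'}(X_{t'})\,\mathbf 1_{\mathcal G}(t',Z_{t'})\,dt',\qquad\theta_j=\inf\{t\in I:\Gamma_t>jC_1\}.
$$

If $\theta_j$ is finite, then $\Gamma_{\theta_j}=jC_1$. Also $(\theta_j,Z_{\theta_j})\in\mathcal G$, because $\mathcal G$ is closed and paths are continuous. The strong Markov property and (A4) therefore give

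$$
Q(\Gamma_{t_+}>jC_1)\le(1-\pi_M)^j.
$$

Hence $\mathbb E_Q\exp(c_M\Gamma_{t_+})\le2$ for some $c_M>0$ independent of $I$ and of the pair.

The controlled law $P$ has cost at most one, so $H(P,Q)\le1$ by (7). Eq. (8) gives $\mathbb E_P\Gamma_{t_+}\le(1+\log2)/c_M$. Since $\bar A_t\le1$, adding (A1) proves Lemma 3. ∎

## Appendix B: The Self-Similar Profile

We prove Lemma 5.

### 1. A fixed point

Let $\mathcal K$ be the set of radial probability measures with second moment at most one, where radial means even if $d=1$. This set is convex and weakly compact. For $\nu\in\mathcal K$, write

$$
A_\nu=a_\infty*\nu,\qquad(y\,a_\infty)*\nu=\mathsf g_\nu(|y|)\,\frac y{|y|}.
$$

Uniformly on $\mathcal K$, we have $A_\nu\ge c\langle y\rangle^{-2\gamma}$ and $\int_{|y|\le r}A_\nu\le Cr^{d-2\gamma}$. The identity $\nabla\cdot(y\,a_\infty)=(d-2\gamma)a_\infty$ and the divergence theorem give

$$
\mathsf g_\nu(r)=\frac{d-2\gamma}{|\mathbb S^{d-1}|\,r^{d-1}}\int_{|y|\le r}A_\nu\,dy.
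$$

Thus $c\,r\langle r\rangle^{-2\gamma}\le\mathsf g_\nu(r)\le Cr^{1-2\gamma}$. Define

$$
\Lambda_\nu(r)=\frac1{d-2\gamma}\Big[\mathsf g_\nu(r)^2+2(d-1)\int_0^r\frac{\mathsf g_\nu(r')^2}{r'}\,dr'\Big].
$$

This function is locally absolutely continuous on $(0,\infty)$, with $\Lambda_\nu'=2A_\nu\mathsf g_\nu$ almost everywhere. It satisfies

$$
c\,r^2\langle r\rangle^{-4\gamma}\le\Lambda_\nu(r)\le Cr^{2-4\gamma}. \tag{B1}
$$

For $\beta\ge1$, map $\nu$ to the probability density proportional to $A_\nu(y)e^{-\beta\Lambda_\nu(|y|)}$. By (B1), the normalizing integral is at least $c\beta^{-d/(2-4\gamma)}$. Summing over dyadic shells gives

$$
\int_{|y|>1/2}|y|^2A_\nu e^{-\beta\Lambda_\nu}\,dy\le Ce^{-c\beta}.
$$

For a sufficiently large fixed $\beta$, the map therefore sends $\mathcal K$ into itself.

The map is also continuous. Suppose that $\nu_j\to\nu$ weakly in $\mathcal K$. Then $A_{\nu_j}\to A_\nu$ in $L^1_{\rm loc}$, because $a_\infty$ is the sum of a bounded continuous function and a function of arbitrarily small $L^1$ norm. Hence $\mathsf g_{\nu_j}$ and $\Lambda_{\nu_j}$ converge pointwise. By the uniform tail bounds, the images converge in $L^1$.

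The Schauder–Tychonoff theorem now provides a fixed point. It has the form $\varrho=A_\infty\mathsf h$, where $A_\infty=a_\infty*\varrho$ and $\mathsf h$ is a constant multiple of $e^{-\beta\Lambda_\varrho}$. By (B1), $\mathsf h$ is bounded and decays faster than every power.

### 2. Regularity and the energy identity

Write $a_\infty=a_{(1)}+a_{(2)}$, where $a_{(1)}$ is a smooth cutoff of $a_\infty$ near the origin, and $a_{(2)}$ is smooth and bounded with bounded derivatives. Since $2\gamma<2/3$,

$$
a_{(1)}\in L^{3/2},\qquad\|a_{(1)}(\cdot+e)-a_{(1)}\|_{L^1}\le C|e|^{1/3}.
$$

We have $\varrho\le C\,a_{(1)}*\varrho+C\mathsf h$. Young's inequality, starting from $\varrho\in L^1$, successively gives $\varrho\in L^{3/2}$, $L^3$, and $L^\infty$. Thus $A_\infty$ is bounded and continuous. It follows that $\mathsf h$ is $C^1$, with

$$
\nabla\mathsf h=-2\beta A_\infty G_\infty\mathsf h.
$$

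This is the first identity in (18).

By the translation estimate, convolution with $a_{(1)}$ gains one third of a derivative in the Hölder–Zygmund scale. Alternating between $A_\infty=a_\infty*\varrho$ and $\varrho=A_\infty\mathsf h$ shows, after four steps, that $A_\infty$ is $C^1$ with bounded gradient. Therefore $\varrho$ is $C^1$, and $\varrho+|\nabla\varrho|$ decays faster than every power.

Finally, $\nabla\mathsf h=-2\beta G_\infty\varrho$ and $\nabla\cdot G_\infty=(d-2\gamma)A_\infty$. Integration by parts gives

$$
2\beta\int|G_\infty|^2\varrho=-\int G_\infty\cdot\nabla\mathsf h=(d-2\gamma)\int A_\infty\mathsf h=d-2\gamma.
$$

This is the second identity in (18). ∎
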